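\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ob}{\overline{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The optimal compliance-location problem\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract:} We study the least compliance of the unit cube of $\R^d$, under a unit force, when it is clamped on $n$ equal balls whose volumes add up to $v$. We let first $n$ and then $d$ tend to infinity. For $v\le d^{1/4}$ we find the exact asymptotic value, which is an explicit integral. It is reached by independent random centres and, if $v\ge 1/d$, by random lattices. For $1/d\le v=o(d/\log^2d)$ we also prove that the largest possible first Dirichlet eigenvalue is asymptotic to the sum of the capacities of the balls, even when they are far from dilute.

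\bigskip

{\bf Math Subject Classification numbers:} 49Q10, 35P15, 60J65, 52C17.

\section{Introduction}\label{sec1}

Location problems with many resources are usually solved up to a constant. A $\Gamma$-convergence argument shows that the optimal density minimizes an integral functional, whose integrand contains the value of a cell problem which the argument does not identify. This happens for the average distance problems of \cite{BJR} and \cite{MT}. It also happens for the problem of Buttazzo, Santambrogio and Varchon \cite{BSV}, where the compliance of a membrane is minimized by clamping it on $n$ balls of radius $\alpha n^{-1/d}$. Here the unknown is a whole function $\theta_d(\alpha)$, and its shape decides where the balls go. In \cite{BSV} this function is computed for $d=1$. For $d\ge3$ it is placed between $c_1\alpha^{2-d}-C$ and $c_2\alpha^{2-d}$, with a ratio $c_2/c_1$ which is exponential in $d$. The authors ask for its value and conjecture that regular grids are optimal. Later sharp results on neighbouring problems include \cite{Til} for connected supports, \cite{BBV} for an inradius constraint and \cite{OAI} for point charges, all in the plane.

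The same quantity is known in physics as the mean lifetime of a Brownian particle among absorbing spheres. For random spheres there are the variational bounds of Doi \cite{Doi} and of Rubinstein and Torquato \cite{RT}. There is also an approximation due to Richards \cite{Ric}, in which the volume of the Wiener sausage is replaced by its mean. For very small spheres, the ``crushed ice'' results of Kac \cite{Kac}, Rauch and Taylor \cite{RaT} and Cioranescu and Murat \cite{CM} show that the holes act through the sum of their capacities (see \cite{GK} for a recent use in optimal location). These results do not give the optimum over all arrangements when the volume $v$ of the balls is of order one or larger.

We determine this optimum as $d\to\infty$ (see Section \ref{sec2}). If $v=\omega_d\alpha^d$ is fixed, we prove that
$$\lim_{d\to\infty}d\,\theta_d(\alpha)=\frac1{2\pi e}\int_0^\infty e^{-vH(s)}\,ds,$$
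where $H$ is an explicit function, and the corresponding equivalence is uniform for $0<v\le d^{1/4}$. The optimal density for a force depending on a fixed number of variables then converges to a unique explicit limit. For $1/d\le v\le d^{1/4}$ a random lattice is asymptotically optimal, so that the conjecture on grids holds at leading order. However, order is not the reason, since independent random centres do equally well. For the first eigenvalue we prove that the crushed ice formula gives the optimal value whenever $1/d\le v=o(d/\log^2 d)$. This range is the largest possible from above up to logarithms, because the balls can cover the cube as soon as $v>d\log d+d\log\log d+5d$ (see \cite{Rog57}).

The main step, in Section \ref{sec3}, shows that no periodic arrangement traps a Brownian particle appreciably faster than a Poisson one, in the range of times which matters for us. This is in the spirit of the decorrelation principle proposed for packings by Torquato and Stillinger \cite{TS}. We move the whole Wiener sausage by a Gaussian vector, so that avoiding one ball becomes a convex constraint, and we use a correlation inequality for convex sets which are not symmetric. That inequality belongs to the circle of the theorems of Royen \cite{Roy} and of Nakamura and Tsuji \cite{NT}. The use of an exponential tilt to remove a centring assumption appears in Mulgund's work \cite{Mul} on half-spaces; see also \cite{COM} for tilted and entropic versions. We give a direct proof by the maximum principle, and do not claim the underlying subadditivity as new. Section \ref{sec4} contains the matching construction. The eigenvalue, for which one has to exclude even very rare regions where the particle can hide, is treated in Section \ref{sec5}, and lattices in Section \ref{sec6}.

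All our theorems are asymptotic in $d$. They do not decide whether grids are exactly optimal in a given dimension, and they leave open the behaviour for $v$ of order $d$.

\section{Locating balls in high dimension}\label{sec2}

Let $I^d=(0,1)^d$ and let $\omega_d$ be the volume of the unit ball. As in \cite{BSV}, $\A(\alpha,n)$ is the family of the intersections $\Sigma$ of $\overline{I^d}$ with a union of $n$ closed balls of radius $r=\alpha n^{-1/d}$. The centres lie in the $r$-neighbourhood of $I^d$, and the balls may overlap or coincide. The compliance is $F(\Sigma)=\int u\,dx$, where $u\in H^1_0(I^d\setminus\Sigma)$ solves $-\Delta u=1$. We set
$$\theta_d(\alpha)=\liminf_n\ n^{2/d}\inf_{\A(\alpha,n)}F,\qquad v=\omega_d\alpha^d,\qquad T_d(v)=\frac{d^2}{\alpha^2}\,\theta_d(\alpha).$$
We denote by $\lambda_d^-(\alpha)$ and $\lambda_d^+(\alpha)$ the lower and upper limits, as $n\to\infty$, of $n^{-2/d}\sup_{\A(\alpha,n)}\lambda_1(I^d\setminus\Sigma)$, where $\lambda_1$ is the first Dirichlet eigenvalue. By Stirling's formula, $\alpha^2\sim d/(2\pi e)$ when $\log v=o(d)$.

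Let $\beta$ be a standard real Brownian motion and $\Phi$ the normal distribution function. We define
$$H(s)=\E\max_{0\le t\le s}e^{\sqrt2\beta_t-t}=(2+s)\,\Phi\big(\sqrt{s/2}\big)+\sqrt{s/\pi}\;e^{-s/4}.$$
The second expression follows from the law of the maximum of a Brownian motion with drift. This function is classical in extreme value theory (see \cite{Pic}, \cite{BR}). We have $H(0)=1$ and
\begin{equation}\label{Hprop}
H'(s)=\Phi\big(\sqrt{s/2}\big)+\frac{e^{-s/4}}{\sqrt{\pi s}}\ \downarrow\ 1,\qquad 1+s\le H(s)\le 2+s .
\end{equation}
The candidate limit is
$$\Theta(v)=\int_0^\infty e^{-vH(s)}\,ds .$$
It is smooth, decreasing and strictly convex. It satisfies $e^{-2v}\le v\Theta(v)\le e^{-v}$, and $\Theta(v)\sim\frac\pi2v^{-2}e^{-v}$ as $v\to\infty$.

In what follows $o(1)$ refers to $d\to\infty$, unless otherwise stated, and $v$ may depend on $d$. Our main results are the next two.

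\begin{teo}\label{main}
The following facts hold.
\begin{enumerate}
\item $T_d(v)\le(1+o(1))\Theta(v)$, uniformly for $v>0$. This bound is achieved in expectation by independent uniformly distributed centres.
\item $T_d(v)=(1+o(1))\Theta(v)$, uniformly for $0<v\le d^{1/4}$.
\item If $v\to\infty$ and $v=o(d/\log^2d)$, then $\log T_d(v)=-(1+o(1))v$.
\end{enumerate}
\end{teo}

\begin{teo}\label{eigen}
If $1/d\le v=o(d/\log^2d)$, then
$$\lambda_d^\pm(\alpha)=(1+o(1))\,\frac{d^2v}{\alpha^2}=(1+o(1))\,2\pi e\,d\,v .$$
\end{teo}

The capacities of the $n$ balls add up to $n^{2/d}d(d-2)v/\alpha^2$, so this is the crushed ice formula. For the compliance the same formula would give $1/v$ in place of $\Theta(v)$, and it is therefore correct only as $v\to0$.

For the proofs it is convenient to use balls of radius $d$. We write $\ob_r$ for the closed ball centred at the origin, and $m(A)=|A|/|\ob_d|$. A \emph{periodic configuration} $X$ is a nonempty finite union of translates of a lattice, counted with multiplicity. If it has $\rho$ points per unit volume, we put $v(X)=\rho|\ob_d|$. The mean of a periodic function is denoted by $\av{\cdot}$. Consider the periodic Laplacian with Dirichlet conditions on $X+\ob_d$. We call $T(X)$ the mean of its torsion function and $\lambda(X)$ its first eigenvalue.

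Let $\xi$ be the Brownian motion in $\R^d$ with generator $\Delta$ and $\xi_0=0$, and let $W_s=\xi([0,s])+\ob_d$ be its Wiener sausage. We set
$$V_X(W)=\big\langle 1_{\{(x+W)\cap X=\emptyset\}}\big\rangle,\qquad Q_X(s)=\E V_X(W_s).$$
Thus $Q_X(s)$ is the probability that a particle with a uniform starting point has not touched the balls at time $s$, and
\begin{equation}\label{FK}
T(X)=\int_0^\infty Q_X(s)\,ds,\qquad Q_X(s)\le e^{-\lambda(X)s}.
\end{equation}

\begin{teo}\label{lattice}
\begin{enumerate}
\item Let $1/d\le v\le d^{1/4}$, and let $\Lambda$ be a random lattice with $v(\Lambda)=v$, distributed according to the Haar--Siegel measure. Then $T(\Lambda)/T_d(v)\to1$ in probability.
\item Let $v>0$ be fixed, and let $X_d\subset\R^d$ be any periodic configurations with $v(X_d)=v$ and $T(X_d)/T_d(v)\to1$. Then $Q_{X_d}(s)\to e^{-vH(s)}$ for every $s>0$.
\end{enumerate}
\end{teo}

We now derive from Theorem \ref{main} the optimal distribution of the centres. Fix $v>0$, a bounded open set $\Omega\subset\R^k$ and a non-negative $f\in L^2(\Omega)$, not identically zero. We regard $f$ as a force on $\Omega_d=\Omega\times I^{d-k}$. By \cite{BSV}, the limits as $n\to\infty$ of the optimal distributions minimize, among probability measures on $\overline{\Omega_d}$, the functional
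$$\int_{\Omega_d} f^2\mu_a^{-2/d}\theta_d(\alpha\mu_a^{1/d})\,dx=\frac{\alpha^2}{d^2}\int_{\Omega_d}f^2\,T_d(v\mu_a)\,dx .$$
Here $\mu_a$ is the density of the absolutely continuous part of $\mu$, and the integrand is $0$ where $f=0$.

\begin{teo}\label{density}
With $v,\Omega,f$ fixed as above, there is a unique probability density $\rho_*$ on $\Omega$ which vanishes on $\{f=0\}$ and satisfies, for some constant $c>0$,
$$-vf^2\,\Theta'(v\rho_*)=c\quad\text{on }\{f>0\}.$$
If $\mu_d$ is any minimizer of the functional above, the total variation of $\mu_d-\rho_*\,dx$ on $\overline{\Omega_d}$ tends to $0$.
\end{teo}

\begin{proof}
The function $-\Theta'$ decreases from $+\infty$ to $0$, and $-\Theta'(t)\le t^{-2}$ because $H'\ge1$. For each $c$ the equation thus defines a function bounded by $f/\sqrt{cv}$. Its integral decreases continuously from $+\infty$ to $0$ as $c$ increases, and this determines $c$. The function
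$$D(x,t)=f^2(x)\big[\Theta(vt)-\Theta(v\rho_*(x))\big]+c\,(t-\rho_*(x))$$
is convex in $t$, non-negative, and zero only at $t=\rho_*(x)$. Taking $t=1/|\Omega|$ we see that $J=\int f^2\Theta(v\rho_*)$ is finite.

Let $\rho_d$ be the density of the absolutely continuous part of $\mu_d$. Theorem \ref{main} gives, uniformly on $(0,\infty)$,
$$(1-o(1))\Theta-\Theta(d^{1/4})\le T_d\le(1+o(1))\Theta.$$
By minimality, $\int f^2\Theta(v\rho_d)\le J+o(1)$. Since $\int\rho_d\le1$, we get $\int D(x,\rho_d)\to0$. Regard all these functions as defined on $\Omega\times(0,1)^{\mathbb N}$. Then $(\rho_*-\rho_d)_+\to0$ in measure, and hence in $L^1$ by dominated convergence. The total variation in the statement equals $2\int(\rho_*-\rho_d)_+$.
\end{proof}

\section{The lower bound}\label{sec3}

We will often use the following elementary fact. If $\Gamma$ is compact and $t\ge1$, then
\begin{equation}\label{kneser}
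|\Gamma+\ob_{tr}|\le t^d\,|\Gamma+\ob_r| .
\end{equation}
For finite $\Gamma$ it holds in each Voronoi cell, since the cell is star-shaped, and the general case follows by approximation. For the same reason it holds for the fraction of space covered by a periodic family of balls. We first pass from the cube to periodic configurations.

\begin{lem}\label{reduction}
Let $d\ge3$ and $v'>v=\omega_d\alpha^d$. Then
$$T_d(v)\ge\inf_{v(X)\le v'}T(X),\qquad
\sup_{v(X)<v}\lambda(X)\le\frac{\alpha^2}{d^2}\lambda_d^\pm(\alpha)\le\sup_{v(X)\le v'}\lambda(X).$$
\end{lem}

\begin{proof}
Dilate by $L=dn^{1/d}/\alpha$. The balls get radius $d$, the cube gets volume $n|\ob_d|/v$, and the mean of the torsion function becomes $L^2F(\Sigma)$. Add $O(n^{1-1/d})$ balls covering the boundary of the cube and repeat the centres periodically. For large $n$ we obtain $X$ with $v(X)\le v'$. By domain monotonicity, $T(X)\le L^2F(\Sigma)$ and $\lambda(X)\ge L^{-2}\lambda_1(I^d\setminus\Sigma)$.

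Conversely, if $v(X)<v$ and $n$ is large, fewer than $n$ balls of $X+\ob_d$ meet the dilated cube, and we use them as $\Sigma$. Let $u$ be a test function for the perforated cube. The square root of the sum of the translates of $u^2$ by the periods of $X$ is a periodic test function, whose Rayleigh quotient is not larger. Hence $L^{-2}\lambda_1(I^d\setminus\Sigma)\ge\lambda(X)$.
\end{proof}

The next estimate is the key one. Its proof uses the three lemmas which follow it.

\begin{prop}\label{survival}
There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $v(X)\le v$, $0\le s\le d^2$ and $h=vH(s)$. Let $M\ge\max\{4h,\log d\}$ be such that $\ve:=C\sqrt{M/d}\,\log d\le1$. Then
$$Q_X(s)\ge\Big(1-\frac3d\Big)\Big(1-\frac{2h}M\Big)\,e^{-(1+\ve)h}.$$
\end{prop}

\begin{proof}
Let $\Gamma$ be the set of the positions of $\xi$ at the multiples of $d^{-7}$ in $[0,s]$. It has at most $d^{10}$ points. Put $W=\Gamma+\ob_{d+d^{-2}}$. In one time step, a given coordinate of $\xi$ moves by more than $d^{-5/2}$ with probability at most $2e^{-d^2/4}$. So $W_s\subset W$ outside an event of probability at most $e^{-d^2/5}$.

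Let $\mu=v(X)m(W)$. By \eqref{kneser} and Lemma \ref{mean} we have $\E\mu\le(1+2d^{-2})h$. Hence $\Pp(\mu\le M)\ge1-2h/M$, and moreover $\E[\mu\,|\,\mu\le M]\le\E\mu$. Take $C=2C_1$, with $C_1$ from Lemma \ref{cluster}. That lemma and Jensen's inequality on $\{\mu\le M\}$ give
$$Q_X(s)\ge\Big(1-\frac2d\Big)\Big(1-\frac{2h}M\Big)e^{-(1+\ve/2)(1+2d^{-2})h}-e^{-d^2/5}.$$
Since $\ve\ge d^{-1/2}$ and $4h\le M\le d$, the statement follows.
\end{proof}

\begin{lem}\label{mean}
For $d\ge3$ and $s\ge0$ we have $\E m(W_s)\le H(s)$.
\end{lem}

\begin{proof}
Let $q_d(s,y)$ be the probability that a particle starting at distance $y$ from $\ob_d$ hits it by time $s$. Until that moment its distance is a diffusion with generator $\partial_y^2+\frac{d-1}{d+y}\partial_y$. Let $q(s,y)$ be the probability of hitting $0$ for the generator $\partial_y^2+\partial_y$. Then
$$\E m(W_s)=1+\int_0^\infty q_d(s,y)\Big(1+\frac yd\Big)^{d-1}dy,\qquad H(s)=1+\int_0^\infty q(s,y)e^y\,dy.$$
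The functions $q_d$ and $q$ solve the corresponding heat equations. So the derivatives in $s>0$ of the two expressions are $-\partial_yq_d(s,0)$ and $-\partial_yq(s,0)$. The first drift is smaller than the second, whence $q_d\ge q$. Both functions equal $1$ at $y=0$, and therefore $-\partial_yq_d(s,0)\le-\partial_yq(s,0)$. It remains to integrate in $s$.
\end{proof}

From now on $G$ is a standard Gaussian vector in $\R^d$ and $\gamma$ is its law.

\begin{lem}\label{cluster}
There is an absolute constant $C_1\ge1$ such that the following holds for large $d$. Let $W$ be a union of at most $d^{10}$ closed balls of equal radius, let $X$ be periodic with density $\rho$, and put $\mu=\rho|W|$. If $M\ge\max\{\mu,\log d\}$ and $\ve_1:=C_1\sqrt{M/d}\,\log d\le1$, then
$$V_X(W)\ge(1-2/d)\,e^{-(1+\ve_1)\mu}.$$
\end{lem}

\begin{proof}
By scaling we may assume $W=\Gamma+\ob_d$ with $\sharp\Gamma\le d^{10}$. Set
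$$\sigma^2=240\log d,\qquad\kappa=\frac{\sigma^2}{2d},\qquad\eta=2\sqrt{3dM},$$
and note that $\eta=o(d)$. For $w\in\R^d$ consider the convex set
$$K(w)=\big\{g:\ |w+a|^2+2\sigma(w+a)\cdot g+\sigma^2(d-\eta)>d^2\ \text{ for all }a\in\Gamma\big\},$$
and put $p(w)=1-\gamma(K(w))$. If $|G|^2\ge d-\eta$ and $G\in K(y-x)$ for all $x\in X$, then $y+\sigma G+W$ does not meet $X$. The usual bound on the lower tail of $|G|^2$ gives $\Pp(|G|^2<d-\eta)\le e^{-\eta^2/4d}=e^{-3M}$. Averaging in $y$, we get
\begin{equation}\label{shift}
V_X(W)\ge\Big\langle\gamma\Big(\bigcap_{x\in X}K(y-x)\Big)\Big\rangle-e^{-3M}.
\end{equation}

We now estimate $p$ in $L^1$ and in $L^2$. Put $r(g)^2=d^2+\sigma^2(|g|^2-d+\eta)$, which is positive. We have $g\notin K(w)$ exactly when $|w+a+\sigma g|\le r(g)$ for some $a\in\Gamma$. By Fubini's theorem and \eqref{kneser},
$$\int p\,dw=\E|\Gamma+\ob_{r(G)}|\le|W|\,e^{\kappa\eta}\,\E e^{\kappa(|G|^2-d)_+}.$$
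Use $e^{t_+}\le1+|t|e^t$, the Cauchy--Schwarz inequality and $\E e^{2\kappa(|G|^2-d)}\to1$. The last expectation is then at most $1+3\kappa\sqrt d$. If $C_1$ is large enough, we obtain
\begin{equation}\label{L1}
\rho\int p\,dw\le(1+\ve_1/2)\mu .
\end{equation}

Next, $p(w)\le\sum_ap_0(w+a)$, where $p_0(z)=\Pp(|z+\sigma G|\le r(G))$. Let $G'$ be an independent copy of $G$. Then $\int p_0^2$ is the expected volume of the intersection of the balls with centres $-\sigma G,-\sigma G'$ and radii $r(G),r(G')$. By the parallelogram law this intersection lies in a ball of squared radius
$$\frac{r(G)^2+r(G')^2}2-\frac{\sigma^2}4|G-G'|^2=d^2+\sigma^2\Big(\eta-d+\frac{|G+G'|^2}4\Big).$$
Since $(1+t)^{d/2}\le e^{td/2}$, it follows that
$$\int p_0^2\,dz\le|\ob_d|\,e^{\kappa(\eta-d)}(1-\kappa)^{-d/2}\le|\ob_d|\,e^{-\kappa d/4}=d^{-30}|\ob_d| .$$
Thus $\rho\int p^2\le d^{-10}\mu$. Together with \eqref{L1}, this gives $\rho\int p^{3/2}\le2d^{-5}\mu$.

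Let $E$ be the set of those $y$ for which $p(y-x)>1/48$ for some $x\in X$. Its density $\delta$ is at most $48^2d^{-10}\mu\le d^{-8}$. For $y\notin E$, Lemma \ref{gauss} bounds the Gaussian measure in \eqref{shift} from below by $e^{-N(y)}$, where
$$N(y)=\sum_{x\in X}(p+4p^{3/2})(y-x),\qquad\av N\le(1+\ve_1/2+8d^{-5})\mu .$$
By Jensen's inequality on the complement of $E$,
$$V_X(W)\ge(1-\delta)\,e^{-\av N/(1-\delta)}-e^{-3M}\ge(1-d^{-8})e^{-(1+\ve_1)\mu}-e^{-3M}.$$
We conclude because $e^{-3M}\le d^{-1}e^{-2\mu}$.
\end{proof}

\begin{lem}\label{gauss}
Let $K_i\subset\R^d$ be at most countably many convex sets with $p_i=1-\gamma(K_i)\le1/48$. Then
$$\gamma\Big(\bigcap_iK_i\Big)\ge\exp\Big(-\sum_i\big(p_i+4p_i^{3/2}\big)\Big).$$
\end{lem}

\begin{proof}
It is enough to consider finitely many sets, and we may suppose them closed. For a convex Lipschitz function $\phi$ and $t>0$ define
$$U(t,y)=-\log\E e^{-\phi(y+\sqrt tG)},\qquad\Psi_\phi(t,x)=\max_y\Big\{U(t,y)-\frac{|y-x|^2}{2t}\Big\}.$$
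The function $U$ is smooth and Lipschitz in $y$, and it solves $\partial_tU=\frac12\Delta U-\frac12|\nabla U|^2$. It is convex in $y$ by Pr\'ekopa's theorem. Moreover $I-t\nabla^2U$ is $t^{-1}$ times the covariance matrix of a positive density, so it is positive definite. The maximum is therefore attained at a unique point $y(t,x)$, which is a smooth function determined by $y-x=t\nabla U(t,y)$. Differentiating, we find
$$\nabla\Psi_\phi=\frac{y-x}t,\qquad\partial_t\Psi_\phi=\tfrac12\Delta U(t,y),\qquad I+t\nabla^2\Psi_\phi=\big(I-t\nabla^2U(t,y)\big)^{-1}.$$
Hence $\nabla^2\Psi_\phi\ge0$ and
\begin{equation}\label{HJ}
\partial_t\Psi_\phi=\frac1{2t}\,\mathcal H(t\nabla^2\Psi_\phi),\qquad\text{where }\ \mathcal H(A)=\tr\big(I-(I+A)^{-1}\big).
\end{equation}
On non-negative matrices $\mathcal H$ is increasing. It is also subadditive, since
$$\mathcal H(A+A')=\tr\big((I+A+A')^{-1}A\big)+\tr\big((I+A+A')^{-1}A'\big)\le\mathcal H(A)+\mathcal H(A').$$

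Given $\phi=\sum_i\phi_i$, we claim that $w=\Psi_\phi-\sum_i\Psi_{\phi_i}\le0$ for $0<t\le1$. The Lipschitz bounds give $|\Psi_\phi-\phi|\le C\sqrt t$, and the same for each $\phi_i$. So $w$ is bounded and tends to $0$ uniformly as $t\to0$. Suppose that $w$ is positive somewhere. For small $\ve>0$ the function $w-2d\ve t-\ve|x|^2$ then has a positive maximum on $(0,1]\times\R^d$. At that point $\partial_tw\ge2d\ve$ and $\nabla^2w\le2\ve I$. The second inequality and \eqref{HJ} give $\partial_tw\le\mathcal H(2\ve tI)/(2t)\le d\ve$, a contradiction.

We apply the claim to $\phi_i=k\,\mathrm{dist}(\cdot,K_i)$. Completing the square, we have
$$e^{-\Psi_{\phi_i}(1,0)}=\inf_y\int e^{y\cdot z-\phi_i(z)}d\gamma(z)\ge\inf_y\int_{K_i}e^{y\cdot z}d\gamma(z).$$
Write $y\cdot z=aZ$, with $a=|y|$ and $Z$ standard normal. By H\"older's inequality,
$$\Big|\int_{K_i}Z\,d\gamma\Big|\le3^{1/4}p_i^{3/4},\qquad\int_{K_i}Z_+^2\,d\gamma\ge\frac12-\sqrt{3p_i}\ge\frac14 .$$
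Since $e^{aZ}\ge1+aZ+a^2Z_+^2/2$, the last infimum is at least $1-p_i-2\sqrt3\,p_i^{3/2}$. This implies $\Psi_{\phi_i}(1,0)\le p_i+4p_i^{3/2}$. Finally,
$$-\log\int e^{-\phi}d\gamma\le\Psi_\phi(1,0)\le\sum_i\big(p_i+4p_i^{3/2}\big),$$
and we let $k\to\infty$.
\end{proof}

We can now estimate the compliance from below.

\begin{prop}\label{lower}
Uniformly for $0<v\le2d^{1/4}$ and $v(X)\le v$, we have $T(X)\ge(1-o(1))\Theta(v)$. If $v\to\infty$, $v=o(d/\log^2d)$ and $v(X)\le v$, then $\log T(X)\ge-(1+o(1))v$.
\end{prop}

\begin{proof}
Suppose first that $1/d\le v\le2d^{1/4}$, and put $s_*=v^{-1}\log d$. For $s\le s_*$ we have $vH(s)\le5d^{1/4}$. Proposition \ref{survival} with $M=d^{3/10}$ gives, uniformly for these $s$,
\begin{equation}\label{Qlow}
Q_X(s)\ge(1-o(1))\,e^{-vH(s)}.
\end{equation}
Since $H'\ge1$, we have $\int_{s_*}^\infty e^{-vH}\le\Theta(v)/d$, and we conclude by \eqref{FK}.

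If $v<1/d$ we use the test function $u=1-\max_{x\in X}\psi(\cdot-x)$, where
$$\psi(z)=\frac{\big(\min\{1,(d/|z|)^{d-2}\}-\sqrt v\big)_+}{1-\sqrt v}.$$
For $d\ge6$ we have $m(\{\psi>0\})\le v^{-3/4}$ and $\int|\nabla\psi|^2dm\le(1-\sqrt v)^{-1}$. Hence
$$T(X)\ge\frac{\av u^2}{\av{|\nabla u|^2}}\ge\frac{(1-v^{1/4})^2(1-\sqrt v)}v\ge(1-o(1))\Theta(v).$$

For the last statement use $T(X)\ge sQ_X(s)$ with $s=v^{-2}$, so that $H(s)\to1$, and Proposition \ref{survival} with $M=5v+\log d$.
\end{proof}

\section{The upper bound}\label{sec4}

Random centres lead to the quantity $P_d(v)=\int_0^\infty\E e^{-v\,m(W_s)}\,ds$.

\begin{prop}\label{upper}
We have $T_d(v)\le P_d(v)\le(1+o(1))\Theta(v)$, uniformly for $v>0$.
\end{prop}

\begin{proof}
By \eqref{kneser}, $m(W_s)$ is continuous in $s$. For $w>1$ let $S_w$ be the first time at which it equals $w$. Fubini's theorem gives
$$P_d(v)=\int_1^\infty ve^{-vw}\,\E S_w\,dw,\qquad\Theta(v)=\int_1^\infty ve^{-vw}H^{-1}(w)\,dw .$$
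So for the second inequality it is enough to prove that
\begin{equation}\label{times}
\limsup_{d\to\infty}\ \sup_{w>1}\ \frac{\E S_w}{H^{-1}(w)}\le1 .
\end{equation}

Let $g\ge0$ be bounded and supported in $\ob_d$, with $\E\int_0^\infty g(z-\xi_t)dt\le1$ for every $z$. By spreading the equilibrium measure on a thin shell, we can take $\int g\,dm$ arbitrarily close to $\mathrm{cap}(\ob_d)/|\ob_d|=1-2/d$. Let $S$ be a bounded stopping time. The strong Markov property, at the first time when $z\in W_t$, gives
$$\E\int_0^Sg(z-\xi_t)\,dt\le\Pp(z\in W_S).$$
Integrating in $z$, with $S=\min\{S_w,t\}$ and $t\to\infty$, we get $(1-2/d)\E S_w\le w$. In particular $P_d$ is finite and continuous. Since $H^{-1}(w)\ge w-2$, the ratio in \eqref{times} is at most $(1-2/d)^{-1}(1-2/w_0)^{-1}$ for $w\ge w_0>2$.

Now fix $w_0$ and $\ve\in(0,1)$, and for $1<w\le w_0$ put $s=(1+\ve)H^{-1}(w)$. By \eqref{Hprop} we have $H(s)-w\ge c\sqrt s$, with $c=c(\ve,w_0)>0$. Lemma \ref{LLN} below then gives $\Pp(S_w>s)\le C(\ve,w_0)/\sqrt d$. The set $W_{ks}$ contains translates of $k$ independent copies of $W_s$, so $\Pp(S_w>ks)\le\Pp(S_w>s)^k$. It follows that $\E S_w\le(1+o(1))s$, uniformly for $1<w\le w_0$. This proves \eqref{times}.

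For the first inequality, dilate as in Lemma \ref{reduction}. Choose the $n$ centres independently and uniformly in the $d$-neighbourhood of the dilated cube. The volume of this neighbourhood is $n|\ob_d|/v_n$, where $v_n\to v$ as $n\to\infty$. A path which stays in the cube up to time $s$ avoids all the balls with probability
$$(1-v_nm(W_s)/n)^n\le e^{-v_nm(W_s)}.$$
Hence the expectation of $d^2\alpha^{-2}n^{2/d}F(\Sigma)$ is at most $P_d(v_n)$, which tends to $P_d(v)$.
\end{proof}

\begin{lem}\label{LLN}
For every $s_0$ there is $C$ such that, for large $d$ and $0\le s\le s_0$,
$$\E\big(H(s)-m(W_s)\big)_+\le C\sqrt{s/d}.$$
\end{lem}

\begin{proof}
Let $d\omega$ be the uniform probability on the unit sphere, and set
$$Y(\omega)=\max_{t\le s}(\omega\cdot\xi_t-t),\qquad Z=\int e^{Y(\omega)}d\omega .$$
Then $Y\ge0$, $\E Z=H(s)$, $\E e^{2Y}\le C$ and $\E Y^4\le Cs^2$.

We first bound the variance of $Z$. Restrict the maximum to a time grid of step $\tau$, and write the increments of $\xi$ as $\sqrt{2\tau}\,G_j$. The gradient of $Z$ with respect to $G_j$ is $\sqrt{2\tau}\int e^{Y}\chi_j\,\omega\,d\omega$, where $\chi_j(\omega)\in\{0,1\}$. Since $\int(\omega\cdot b)^2d\omega=1/d$ for every unit vector $b$, its squared norm is at most $(2\tau/d)\int e^{2Y}d\omega$. The Gaussian Poincar\'e inequality gives, after letting $\tau\to0$, that $\mathrm{Var}\,Z\le Cs/d$.

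We now compare $Z$ with $m(W_s)$. Let $D=\max_{t\le s}\big||\xi_t|^2/(2d)-t\big|$. By Doob's inequality, $\E D^2\le8s^2/d$. If $D\le1$ and $d$ is large, all the balls $\xi_t+\ob_d$ contain the origin. Then $W_s$ is star-shaped, and $m(W_s)=\int(R/d)^dd\omega$, where its radial function $R$ satisfies
\begin{equation}\label{radial}
R(\omega)\ge\max_{t\le s}\Big(\omega\cdot\xi_t+\sqrt{d^2-|\xi_t|^2}\Big)\ge d+Y(\omega)-D',\qquad D'=D+\frac{2(s+D)^2}d .
\end{equation}
Here we used $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$. Since $(1+x/d)^d\ge e^{x-x^2/d}$ for $x\ge-d/2$, on the event $\{D\le1\}$ we get
$$Z-m(W_s)\le\int e^Y\Big(D'+\frac{Y^2+D'^2}d\Big)d\omega .$$
On $\{D>1\}$ we simply have $Z-m(W_s)\le ZD$. The Cauchy--Schwarz inequality yields $\E(Z-m(W_s))_+\le Cs/\sqrt d$. Together with the variance bound, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part 1 is Proposition \ref{upper}. The lower bounds in parts 2 and 3 follow from Lemma \ref{reduction} and Proposition \ref{lower}. For part 2 we let $v'\downarrow v$, and for part 3 we take $v'=v+1$. The upper bound in part 3 follows from $\Theta(v)\le e^{-v}/v$.
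\end{proof}

\section{The first eigenvalue}\label{sec5}

Independent centres in a very large cube leave large holes, and the resulting eigenvalue tends to $0$. We will instead repeat periodically a random sample from a cube of side $d^{10}$. To control it we need an exponential estimate for the sausage over long times.

\begin{prop}\label{laplace}
Let $\ve\in(0,1/4)$ and $1/(2d)\le v=o(d/\log^2d)$. For large $d$ there is $S\in[d^3,2d^3]$ such that
$$\E e^{-v\,m(W_S)}\le e^{-(1-4\ve)vS}.$$
\end{prop}

\begin{proof}
We first choose a time step $\delta$. Let $M_t=e^{\sqrt2\beta_t-t}$ and $a>0$, and let $s$ be a multiple of $\delta$. After $M$ reaches the level $xe^a$, it stays above $x$ until the next multiple of $\delta$ with probability at least $\pi_0=\Pp(\min_{[0,\delta]}M\ge e^{-a})$. Integrating in $x$, and taking $a$ and then $\delta$ small, we get for all such $s$
\begin{equation}\label{grid}
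\E\max_{j\delta\le s}M_{j\delta}\ge\pi_0e^{-a}H(s)>(1-\ve)s .
\end{equation}
Put $C_\delta=(1-e^{-\delta/8})^{-2}$ and fix a multiple $s_0=J\delta$ of $\delta$ with $s_0\ge C_\delta/\ve$.

We claim that there is $\eta\in(0,1/2)$ such that, for large $d$, any points $a_0,\dots,a_J\in\R^d$ with
\begin{equation}\label{helix}
(1-\eta)\,2d\delta|i-j|\le|a_i-a_j|^2\le(1+\eta)\,2d\delta|i-j|
\end{equation}
satisfy $m(\bigcup_j(a_j+\ob_d))\ge(1-\ve)s_0$. Otherwise there are counterexamples with $\eta\to0$, $d\to\infty$ and $a_0=0$. For $\omega$ uniform on the sphere, the vector $(\omega\cdot a_j)_j$ converges in law to $(\sqrt2\beta_{j\delta})_j$, because $a_i\cdot a_j/d\to2\delta\min\{i,j\}$. As in \eqref{radial}, the union is star-shaped, with radial function at least $d+\max_j(\omega\cdot a_j-j\delta)-o(1)$. Fatou's lemma then contradicts \eqref{grid}.

Let $\ell\sim\log^2d$ be a multiple of $s_0$, let $S\in[d^3,2d^3]$ be a multiple of $\ell$, and put $\ell_0=32\log d$. We call the multiples of $\delta$ grid times. Let $A_k$ be the union of the balls $\xi_t+\ob_d$ over the grid times $t\le k\ell$. For $k<S/\ell$ we say that the interval $[k\ell,(k+1)\ell]$ is \emph{good} if:
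\begin{itemize}
\item the positions of $\xi$ at its grid times satisfy \eqref{helix};
\item $|\xi_t-\xi_{t'}|^2\ge d\ell_0$ for all grid times $t'\le k\ell$ and $t\in[k\ell+\ell_0,(k+1)\ell]$.
\end{itemize}
These are at most $d^4$ conditions. Given the path up to time $k\ell$, each of them fails with probability at most $2e^{-cd}$, where $c=c(\ve)>0$. This follows from the tail bounds for $|G|^2$ and, for the second kind, from the fact that translating a centred ball does not increase its Gaussian measure.

Two balls of radius $d$ whose centres are at distance $b$ have an intersection of $m$-measure at most $(1-b^2/4d^2)_+^{d/2}\le e^{-b^2/8d}$. Divide a good interval into blocks of length $s_0$, and keep those starting after $k\ell+\ell_0$. The balls at the grid times of one block have a union of $m$-measure at least $(1-\ve)s_0$. By \eqref{helix}, this union meets those of the preceding blocks of the interval in a set of $m$-measure at most
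$$\sum_{i,j\ge0}e^{-(i+j)\delta/8}=C_\delta\le\ve s_0 .$$
All the blocks we keep meet $A_k$ in a set of $m$-measure at most $d^4e^{-\ell_0/8}=1$. So, on a good interval and for large $d$,
$$m(A_{k+1})-m(A_k)\ge\Big(\frac{\ell-\ell_0}{s_0}-1\Big)(1-2\ve)s_0-1\ge(1-3\ve)\ell .$$
The conditional expectation of $e^{-v(m(A_{k+1})-m(A_k))}$, given the path up to time $k\ell$, is therefore at most
$$e^{-(1-3\ve)v\ell}+2d^4e^{-cd}\le e^{-(1-4\ve)v\ell},$$
where we used $1/d\le v\ell=o(d)$. We iterate in $k$ and use $A_{S/\ell}\subset W_S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eigen}]
By Lemma \ref{reduction} it is enough to consider periodic configurations.

Let $v(X)\le v'=(1+1/d)v$. Fix $s_1>0$ and put $s=\max\{s_1,1/v\}$. Then $h=v'H(s)=o(d/\log^2d)$, so we may choose $M$ with $h+\log d=o(M)$ and $M=o(d/\log^2d)$. Proposition \ref{survival} and \eqref{FK} give
$$\lambda(X)\,s\le(1+o(1))\,v(s+2)+o(1).$$
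Since $1/s\le v$, we get $\lambda(X)\le(1+2/s_1+o(1))v$. As $s_1$ is arbitrary, the upper bound follows.

For the lower bound, fix $\ve\in(0,1/4)$. Let $X$ be generated by $N$ independent uniform points in the torus of side $L=d^{10}$. We choose $N$ so that $\tilde v=v(X)$ lies in $[(1-\ve)v,v)$, and we take $S$ from Proposition \ref{laplace} applied to $\tilde v$. The set $W_S$ projects injectively on the torus unless a coordinate of $\xi$ reaches $\pm L/4$. This has probability at most $2de^{-L^2/64S}\le e^{-\tilde vS}$. Hence the expectation of $Q_X(S)$ is at most $2e^{-(1-4\ve)\tilde vS}$, and we fix a realization $X$ satisfying this bound.

We may assume that $\lambda=\lambda(X)$ is finite. Let $\psi\ge0$ be a first eigenfunction on the torus, with $\int\psi^2=1$. The heat kernel $p_1$ of the torus at time $1$ is at most $1$ and has integral $1$. So $\psi\le e^\lambda\,p_1*\psi\le e^\lambda$, and $\int\psi\ge e^{-\lambda}$. By the spectral theorem,
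$$L^d\,Q_X(S)\ge e^{-\lambda S}\Big(\int\psi\Big)^2\ge e^{-\lambda(S+2)}.$$
Therefore $\lambda(S+2)\ge(1-4\ve)\tilde vS-10d\log d-\log2$. Since $\tilde vS\ge d^2/2$, we obtain $\lambda\ge(1-5\ve-o(1))v$, and $\ve$ is arbitrary.
\end{proof}

\section{The lattice case}\label{sec6}

We use the following theorem of Rogers \cite{Rog58}, in the form stated in \cite[Theorem 2.3]{ORW}. Put $\eta_d=\frac d4\log\frac{27}{16}-3\log d$. If $\Lambda$ is a Haar--Siegel random lattice of density $\rho$, and $W$ is a Borel set with $\rho|W|\le\eta_d$, then
$$\big|\E V_\Lambda(W)-e^{-\rho|W|}\big|\le Ce^{-\eta_d},$$
where $C$ is an absolute constant. For large $d$ we have $\eta_d\ge d/10$. Passing to a subset if necessary, we get for every bounded Borel set
\begin{equation}\label{rogers}
\E V_\Lambda(W)\le e^{-\rho|W|}+(C+1)e^{-d/10}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lattice}]
By \eqref{rogers},
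\begin{equation}\label{short}
\E\int_0^{d^7}Q_\Lambda(s)\,ds\le P_d(v)+(C+1)d^7e^{-d/10}.
\end{equation}
To deal with larger times, define $r\in[d,2d]$ by $\rho|\ob_r|=d/10$. Let $\mathcal E$ be the event that $\Lambda+\ob_r$ covers more than half of the space. By \eqref{rogers}, $\Pp(\mathcal E)\to1$.

On $\mathcal E$, any translate of $\Lambda+\ob_r$ meets this set, so $\Lambda+\ob_{2r}=\R^d$. Every nonzero vector of the dual lattice then has length at least $1/(8d)$, and the spectral gap of $\R^d/\Lambda$ is at least $1/(2d^2)$. By \eqref{kneser}, the set $\Lambda+\ob_d$ covers a fraction $a\ge5v/d\ge5/d^2$ of the space. A periodic function $u$ vanishing on it satisfies $\av u^2\le(1-a)\av{u^2}$. Hence $\lambda(\Lambda)\ge a/(2d^2)\ge d^{-4}$, and \eqref{FK} gives
$$\int_{d^7}^\infty Q_\Lambda(s)\,ds\le d^4e^{-d^3}\quad\text{on }\mathcal E .$$
This term and the last one in \eqref{short} are negligible with respect to $\Theta(v)\ge e^{-2v}/v$. By Proposition \ref{upper} we obtain $\E[1_{\mathcal E}T(\Lambda)]\le(1+o(1))\Theta(v)$. On the other hand, $T(\Lambda)\ge(1-o(1))\Theta(v)$ for every lattice, by Proposition \ref{lower}. So $T(\Lambda)/\Theta(v)\to1$ in probability, and part 1 follows from Theorem \ref{main}.

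For part 2, \eqref{Qlow} gives $\liminf_dQ_{X_d}(s)\ge e^{-vH(s)}$ for every $s$. By assumption, the integral of $Q_{X_d}$ tends to that of $e^{-vH}$. Hence $Q_{X_d}\to e^{-vH}$ in $L^1(0,\infty)$. The functions $Q_{X_d}$ are monotone and the limit is continuous, so the convergence holds at every $s>0$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BJR} G. Bouchitt\'e, C. Jimenez and M. Rajesh, Asymptotique d'un probl\`eme de positionnement optimal, {\it C. R. Math. Acad. Sci. Paris} 335 (2002), 853--858.
\bibitem{BR} B. M. Brown and S. I. Resnick, Extreme values of independent stochastic processes, {\it J. Appl. Probab.} 14 (1977), 732--739.
\bibitem{BBV} D. Bucur, G. Buttazzo and A. de Villeroch\'e, Shape optimization with inradius constraint and emergence of honeycomb structures, arXiv:2610.08072.
\bibitem{BSV} G. Buttazzo, F. Santambrogio and N. Varchon, Asymptotics of an optimal compliance-location problem, {\it ESAIM Control Optim. Calc. Var.} 12 (2006), 752--769.
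\bibitem{CM} D. Cioranescu and F. Murat, Un terme \'etrange venu d'ailleurs, in {\it Coll\`ege de France Seminar, Vol. II}, Pitman, 1982, 98--138.
\bibitem{COM} {\it Convex-order minorants and Gaussian correlation inequalities}, preprint, arXiv:2612.29273.
\bibitem{Doi} M. Doi, A new variational approach to the diffusion and the flow problem in porous media, {\it J. Phys. Soc. Japan} 40 (1976), 567--572.
\bibitem{GK} D. S. Grebenkov and T. Kolokolnikov, Minimizing capture time with many small traps in heterogeneous media, arXiv:2609.39990.
\bibitem{Kac} M. Kac, Probabilistic methods in some problems of scattering theory, {\it Rocky Mountain J. Math.} 4 (1974), 511--537.
\bibitem{MT} S. Mosconi and P. Tilli, $\Gamma$-convergence for the irrigation problem, {\it J. Convex Anal.} 12 (2005), 145--158.
\bibitem{Mul} A. Mulgund, Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture, arXiv:2607.14087.
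\bibitem{NT} S. Nakamura and H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, arXiv:2504.04337.
\bibitem{OAI} OpenAI, Triangular minimality for planar Coulomb renormalized energy, preprint, 2026, github.com/openai/math.
\bibitem{ORW} O. Ordentlich, O. Regev and B. Weiss, New bounds on the density of lattice coverings, arXiv:2006.00340.
\bibitem{Pic} J. Pickands III, Upcrossing probabilities for stationary Gaussian processes, {\it Trans. Amer. Math. Soc.} 145 (1969), 51--73.
\bibitem{RaT} J. Rauch and M. Taylor, Potential and scattering theory on wildly perturbed domains, {\it J. Funct. Anal.} 18 (1975), 27--59.
\bibitem{Ric} P. M. Richards, Diffusion and trapping at arbitrary trap size and concentration, {\it Phys. Rev. Lett.} 56 (1986), 1838--1841.
\bibitem{Rog57} C. A. Rogers, A note on coverings, {\it Mathematika} 4 (1957), 1--6.
\bibitem{Rog58} C. A. Rogers, Lattice coverings of space: the Minkowski--Hlawka theorem, {\it Proc. London Math. Soc.} (3) 8 (1958), 447--465.
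\bibitem{Roy} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, {\it Far East J. Theor. Stat.} 48 (2014), 139--145.
\bibitem{RT} J. Rubinstein and S. Torquato, Diffusion-controlled reactions: mathematical formulation, variational principles, and rigorous bounds, {\it J. Chem. Phys.} 88 (1988), 6372--6380.
\bibitem{Til} P. Tilli, Compliance estimates for two-dimensional problems with Dirichlet region of prescribed length, {\it Netw. Heterog. Media} 7 (2012), 127--136.
\bibitem{TS} S. Torquato and F. H. Stillinger, New conjectural lower bounds on the optimal density of sphere packings, {\it Experiment. Math.} 15 (2006), 307--331.
\end{thebibliography}

\end{document}
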